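\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\DeclareMathOperator*{\Minimize}{Minimize}
\DeclareMathOperator{\sign}{sign}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}

\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{assump}{Assumption}

\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}

\begin{document}

\title{A Telescopic Method for Finite Unions of Boxes:\\
B-Stationarity and a Sharp Tractability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Birgin and Mart\'{\i}nez proved that exchanges of single variables lead to B-stationary points
of problems with bounds and partitioned cardinality constraints. We extend this result to every
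feasible set that is a finite union of boxes. Among finite unions of polyhedra, these are
exactly the sets on which B-stationarity reduces to conditions on single variables. Projecting
onto them is NP-hard, but an iteration of our method needs only one gradient and $O(n^2)$
membership tests. All its limit points are B-stationary if the objective function is merely
continuously differentiable, and the solver used on the faces only has to be monotone. If the
gradient is $L$-Lipschitz, the limit points satisfy a stronger condition, called
$\lambda$-stationarity, with $\lambda = \kappa L$. Here $\kappa \leq n$ is a combinatorial
parameter of the feasible set, equal to one for partitioned constraints. The constant
$\kappa L$ is sharp. Approximately $\lambda$-stationary points are found with polynomial work
for every $\lambda > \kappa L$, whereas, for $L \leq \lambda < \kappa L$, such points exist but
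every randomized algorithm needs exponentially many membership tests to find one in the worst
case.
\end{abstract}

\section{Introduction} \label{intro}

This paper deals with the problem
\begin{equation} \label{prob}
\Minimize f(x) \mbox{ subject to } x \in \Om,
\end{equation}
where $f$ is continuously differentiable and $\Om \subseteq \R^n$ is a union of finitely many
closed boxes (an ortho-disjunctive set, in the terminology of \cite{bch}). The boxes may be
unbounded, there may be exponentially many of them, and no list of them is available. We are
given a feasible point, the possible endpoints of the boxes along each axis, and a test that
decides whether a point belongs to $\Om$. The following constraints are of this type:
\begin{itemize}
\item \emph{Partitioned cardinality constraints} (PCC) \cite{bm}: bounds, together with a limit
  on the number of non-null variables in each of several disjoint groups. Complementarity
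  constraints on disjoint pairs of variables are a particular case.
\item \emph{Overlapping cardinality constraints}: the same, with groups that may intersect.
\item \emph{General support constraints}: the support of $x$ must belong to a family of sets
  that is closed under taking subsets.
\item \emph{Logical combinations of bounds}: any formula built with ``and'' and ``or'' from
  inequalities $x_i \leq t$ and $x_i \geq t$. This includes semicontinuous variables, whose
  treatment was left open in \cite{bm}.
\end{itemize}

\paragraph{Motivation.}
The Telescopic Method of Birgin and Mart\'{\i}nez \cite{bm} solves PCC problems by combining a
bound-constrained solver (``Algorithm MIA'') with swaps of one variable for another. Their main
result \cite[Theorem~6.4]{bm} says that all its limit points are B-stationary. It assumes a
Lipschitz gradient, a bounded level set, and three properties of Algorithm MIA: descent,
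convergence with replacements, and small steps.

The groups must be disjoint for that theorem to hold. Consider
\begin{equation} \label{example}
\Minimize \; x_1^2 + x_2^2 + (x_3 - 1)^2 \mbox{ subject to } x \geq 0, \;
x_1 x_3 = 0, \; x_2 x_3 = 0.
\end{equation}
Gradient steps of size $1/4$ on the face $x_3 = 0$ generate the points $2^{-k}(1,1,0)$. At none
of them can $x_3$ replace a single variable, and their limit is not B-stationary. However,
groups often overlap, as when a portfolio has limits both per sector and per country.

Projections do not offer a general remedy. Given an instance of three-dimensional matching,
take one variable per triple and allow one non-null variable among the triples that contain
each element. Projecting the vector of ones onto this set amounts to finding a maximum
matching, which is NP-hard \cite{karp}. It is therefore natural to ask which stationarity
conditions can be reached for~(\ref{prob}) with polynomial work.

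\paragraph{Contributions.}
We answer this question by means of a modified Telescopic Method, in which one variable enters
the face and at most $\kappa$ variables leave it. The \emph{exchange number} $\kappa$ is at most
$n$, is at most $q$ if each variable lies in at most $q$ groups, and equals one for PCC. The
method does not need to know it.

(i) For every finite union of boxes, all limit points are B-stationary
(Theorem~\ref{teoconv}). No Lipschitz or boundedness condition is used, and descent is the only
property required of Algorithm MIA. The class of feasible sets is the largest polyhedral one in
which B-stationarity decomposes into conditions on single variables
(Proposition~\ref{bstat}).

(ii) If $L$ bounds the curvature of $f$ along steps that change at most $\kappa + 1$ variables,
the limit points are $\lambda$-stationary, with $\lambda = \kappa L$ when $L$ is known and with
$\lambda$ arbitrarily close to $\kappa L$ for suitable backtracking parameters
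(Theorem~\ref{teoconv}). When the only finite endpoint of the boxes is zero, this means that
they are fixed points of the exact projected gradient map with step $1/\lambda$, although this
map is never evaluated.

(iii) The stationarity measure of \cite{bm} falls below $\eps$ within $O(\eps^{-2})$
iterations, with a constant that does not depend on $n$ or on the number of boxes. For every
$\lambda > \kappa L$, approximate $\lambda$-stationarity is reached within $O(n \eps^{-2})$
iterations (Theorem~\ref{teocomp}).

(iv) The constant $\kappa L$ is optimal. Below it, every algorithm needs exponentially many
membership tests in the worst case, even if it is randomized and nonmonotone and $f$ is a known
quadratic (Theorem~\ref{teolow}).

\paragraph{Related work on projection methods.}
Olikier and Waldspurger \cite{ow} showed that, on any closed set, the limit points of the
projected gradient method are B-stationary if $\nabla f$ is continuous, and proximally
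stationary if it is locally Lipschitz. Recent variants with momentum \cite{ls} or for nonsmooth
functions \cite{kkl} also rely on projections. Since projecting onto a PCC set is easy,
B-stationarity under a continuous gradient is already available for PCC through \cite{ow}. We
obtain both conclusions of \cite{ow} on all finite unions of boxes without projections, and
Lemma~\ref{lemdec} follows the plan of their analysis. For PCC, the gain over projected
gradients is that our constant $L$ involves only two variables at a time. Olikier, Gallivan and
Absil \cite{oga} reach B-stationary points of stratified sets by also trying steps from nearby
lower strata, using projections onto strata and tangent cones. Our removal of small variables
serves the same purpose.

\paragraph{Related work on swaps.}
For the single constraint $\|x\|_0 \leq p$, Beck and Eldar \cite{be} introduced the condition
that we call $\lambda$-stationarity. They proved that their sparse-simplex methods, which use
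exact one-dimensional minimizations, attain it with a Lipschitz constant relative to pairs of
variables. Item (ii) extends this result. Fujii \cite{fujii} studied local search for supports
in matroids, matroid intersections and exchange systems. Removing the smallest admissible
variable and ranking the swaps by a quadratic model both appear in his work, which gives
approximation ratios under restricted strong convexity, with exact minimization on each
support. The neighborhood search of \cite{llrs} treats one cardinality constraint together with
a convex set.

\paragraph{Related work on complementarity constraints.}
The method of \cite{kllm} finds B-stationary points when the pairs are disjoint. Overlapping
pairs can be made disjoint by duplicating variables and adding equations between the copies.
General constraints of this kind are allowed by the sequel \cite{bmal} to \cite{bm}, under a
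linear independence condition, and by \cite{nl}, under MPEC-MFCQ and with combinatorial
subproblems. Both conditions fail whenever a duplicated variable vanishes. The randomized
method of \cite{hlzz} needs no such condition and has B-stationary limit points almost surely
for quadratic objectives, but it samples from a set of branches that may be exponentially large.

\paragraph{Related work on independence systems.}
The exchange number is Mestre's extendibility parameter \cite{mestre}, applied to the local
structure of $\Om$. The counting argument in Lemma~\ref{lemleave} is the classical one for the
greedy algorithm \cite{kh,mestre}. Feldman, Harshaw and Karbasi \cite{fhk} showed that
polynomially many queries cannot improve the greedy ratio for linear maximization over
extendible systems, and we borrow their idea of hiding a random subset in a capacity
constraint. Their bound concerns global optimization. For stationarity, we must also construct
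an objective function for which every point that an algorithm can find fails the test.

\medskip
Section~\ref{probl} introduces the exchange number and the stationarity conditions.
Section~\ref{escape} presents the escaping tests and the main estimate. Sections~\ref{algo}
and~\ref{conv} contain the method and its analysis, Section~\ref{lower} the lower bound, and
Section~\ref{concl} final comments.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of non-null entries of
$x$, $e^i$ for the $i$-th canonical vector, $\partial_i f$ for $\partial f/\partial x_i$, and
$\#S$ for the cardinality of $S$. Given numbers $w_u$, we put $w(S) = \sum_{u \in S} w_u$. The
projection onto a closed interval $H$ is $P_H$. Intervals are subsets of $\R$, even when an
endpoint is infinite.

\section{The problem and its stationarity conditions} \label{probl}

In this section we describe $\Om$ locally by a family of sets, define the exchange number, and
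present two stationarity conditions. The following assumptions are in force throughout.

\begin{assump} \label{abox}
Nonempty finite sets $B_1, \ldots, B_n \subset \R$ of \emph{breakpoints} are given. The set
$\Om$ is a nonempty union of boxes $\prod_{i=1}^n [l_i, u_i]$ with
$l_i, u_i \in B_i \cup \{\pm\infty\}$.
\end{assump}

\begin{assump} \label{adiff}
The function $f$ is of class $C^1$ in an open neighborhood of $\Om$.
\end{assump}

Let $\gamma$ be the smallest distance between two different breakpoints of the same variable,
with $\gamma = +\infty$ if every $B_i$ is a singleton.

\paragraph{Faces.}
A \emph{center} is a point $c \in B_1 \times \cdots \times B_n$. Let $c_i^- < c_i < c_i^+$ be
the neighbors of $c_i$ in $B_i \cup \{\pm\infty\}$, and let $V(c) = \prod_i (c_i^-, c_i^+)$. A
\emph{signed variable} is a pair $v = (i,s)$ with $s = \pm 1$, and its opposite is
$\bar v = (i,-s)$. We put $H_{(i,1)} = [c_i, c_i^+]$ and $H_{(i,-1)} = [c_i^-, c_i]$, and define
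\[
S_c(y) = \{ (i, \sign(y_i - c_i)) \mid y_i \neq c_i \}, \qquad
\I_c = \{ S_c(y) \mid y \in \Om \cap V(c) \}.
\]
If $J$ contains no two opposite elements, the \emph{face} $F_c(J)$ is the set of points $y$ such
that $y_i \in H_{(i,s)}$ for $(i,s) \in J$ and $y_i = c_i$ for the remaining indices.

\begin{lem} \label{lemface}
If $J \in \I_c$, then $F_c(J) \subseteq \Om$ and every subset of $J$ belongs to $\I_c$.
\end{lem}

\begin{proof}
Let $J = S_c(y)$ with $y \in \Om \cap V(c)$, and take a box of Assumption~\ref{abox} that
contains $y$. If $(i,s) \in J$, then $y_i$ is in the interior of $H_{(i,s)}$, where there are no
breakpoints. Hence the $i$-th side of the box contains $H_{(i,s)}$, and the box contains
$F_c(J)$. Resetting entries of $y$ to those of $c$ gives the second claim.
\end{proof}

Thus, one membership test, at any $y \in V(c)$ with $S_c(y) = J$, decides whether $J \in \I_c$.

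\begin{defi} \label{defkappa}
The \emph{exchange number} is the least integer $\kappa \geq 1$ with the following property. For
every center $c$, if $S \subseteq J \in \I_c$, $v \notin J$ and $S \cup \{v\} \in \I_c$, then
there is $Z \subseteq J \setminus S$ such that $\#Z \leq \kappa$ and
$(J \setminus Z) \cup \{v\} \in \I_c$.
\end{defi}

The choice $Z = J \setminus S$ shows that $\kappa \leq n$. In~(\ref{example}), $\kappa = 2$.

\begin{prop} \label{propkappa}
Let $\Om$ consist of the points with $a \leq x \leq b$ that have at most $p_\nu$ non-null
entries in each group $G_\nu \subseteq \{1, \ldots, n\}$, and let
$B_i = \{0, a_i, b_i\} \cap \R$. If each index lies in at most $q \geq 1$ groups, then
$\kappa \leq q$. In particular, $\kappa = 1$ for PCC.
\end{prop}

\begin{proof}
Fix $c$ with $\I_c \neq \emptyset$, so that $c \in \Om$. A variable with $c_i \neq 0$ does not
vanish on $V(c)$. Therefore, a set $J$ without opposite elements is in $\I_c$ if and only if
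$H_{(i,s)} \subseteq [a_i,b_i]$ for all $(i,s) \in J$ and, for all $\nu$,
\[
\#\{ (i,s) \in J \mid i \in G_\nu, \, c_i = 0 \} \leq p_\nu - \#\{ i \in G_\nu \mid c_i \neq 0 \}.
\]
Let $S$, $J$ and $v$ be as in Definition~\ref{defkappa}. If $\bar v \in J$, then
$\bar v \notin S$ and we take $Z = \{\bar v\}$. Otherwise, $J \cup \{v\}$ violates at most $q$
of the inequalities, each by one unit. Since $S \cup \{v\}$ satisfies them, each violated
inequality counts an element of $J \setminus S$. We form $Z$ with one such element for each.
\end{proof}

\paragraph{B-stationarity.}
A point $x \in \Om$ is \emph{B-stationary} if $\nabla f(x)^T d \geq 0$ for every $d$ in the
tangent cone $T_\Om(x)$. Let $X_i(x)$ be the largest interval containing $x_i$ such that
$x + (t - x_i) e^i \in \Om$ for all $t \in X_i(x)$. The \emph{projected derivatives} are
\[
g_i(x) = P_{X_i(x)}\bigl(x_i - \partial_i f(x)\bigr) - x_i, \quad i = 1, \ldots, n.
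\]
For PCC, $\|g(x)\|_\infty$ is the measure in the stopping criterion of \cite{bm}. The next
result extends \cite[Proposition~2.3]{bm} and provides a converse.

\begin{prop} \label{bstat}
For a nonempty finite union $X$ of closed convex polyhedra, the following are equivalent:
\begin{itemize}
\item[(a)] $X$ is a finite union of closed boxes;
\item[(b)] for all $x \in X$ and $h \in \R^n$, if $h^T d < 0$ for some $d \in T_X(x)$, then
  $h^T d < 0$ for some $d \in T_X(x) \cap \{\pm e^1, \ldots, \pm e^n\}$.
\end{itemize}
In particular, $x \in \Om$ is B-stationary if and only if $g(x) = 0$.
\end{prop}

\begin{proof}
Near $x$, only the polyhedra that contain $x$ matter. Hence $d \in T_X(x)$ if and only if
$x + td \in X$ for all small $t \geq 0$. Under (a), $x$ and $x + td$ then lie in a common box.
So $\sign(d_i) e^i \in T_X(x)$ whenever $d_i \neq 0$, which gives (b) and the last assertion.

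Now assume (b). The signs of the affine functions that define the polyhedra split $\R^n$ into
finitely many relatively open convex cells, each contained in $X$ or disjoint from it. Let $C_i$
be the finite set of values of $x_i$ on the cells where $x_i$ is constant. Take $x \in X$ with
$x_i \notin C_i$. Its cell provides a direction $d$ with $d_i > 0$ and $\pm d \in T_X(x)$.
Applying (b) with $h = \mp e^i$, we get $\pm e^i \in T_X(x)$.

Let $W$ be the component of $\R \setminus C_i$ that contains $x_i$. By the previous paragraph,
$\{ t \in W \mid x + (t - x_i) e^i \in X \}$ is open. It is also nonempty and closed in $W$, so
it equals $W$. Treating the coordinates one after another, we see that each point of $X$ lies in
a subset of $X$ that is a product of points of the sets $C_i$ and components of their
complements. There are finitely many such products, and their closures are boxes contained
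in~$X$.
\end{proof}

\paragraph{$\lambda$-stationarity.}
For $\lambda > 0$ and $x, y \in \Om$, we define
\[
m_\lambda(x,y) = \nabla f(x)^T (y - x) + \frac{\lambda}{2} \|y - x\|^2
\quad \mbox{and} \quad R = \frac{\gamma}{\max\{2, \kappa\}}.
\]

\begin{defi} \label{deflambda}
A point $x \in \Om$ is \emph{$\lambda$-stationary} if $m_\lambda(x,y) \geq 0$ for all
$y \in \Om$ with $\|y - x\|_\infty < R$. The violation of this condition is measured by
\[
\chi_\lambda(x) = \Bigl( 2\lambda \, \sup \{ -m_\lambda(x,y) \mid y \in \Om, \;
\|y - x\|_\infty < R \} \Bigr)^{1/2}.
\]
\end{defi}

The radius $R$ does not depend on $x$. If $\gamma = +\infty$, then $x$ is $\lambda$-stationary
exactly when it is a projection of $x - \nabla f(x)/\lambda$ onto $\Om$, which is the condition
of \cite{be}. If, in addition, $\Om = \R^n$, then $\chi_\lambda(x) = \|\nabla f(x)\|$. The
function $\chi_\lambda$ is lower semicontinuous on $\Om$, because a point $y$ that is admissible
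for $x$ remains admissible near $x$. Example~(\ref{example}) shows that $\|g\|_\infty$ lacks
this property.

Taking $y = x + td$ with $t \downarrow 0$, we see that $\lambda$-stationarity implies
B-stationarity. If $\nabla f$ is $\lambda$-Lipschitz on a convex set that contains $\Om$, then
$f(y) \leq f(x) + m_\lambda(x,y)$, so all global minimizers are $\lambda$-stationary. Poor local
minimizers need not be. For instance, for $t > 0$, the point $(t,0)$ locally minimizes
$[(x_1 - t)^2 + (x_2 - 1)^2]/2$ subject to $x \geq 0$ and $x_1 x_2 = 0$, but it is
$\lambda$-stationary only if $\lambda t \geq 1$. The smaller $\lambda$ is, the more such points
are excluded.

\section{One-dimensional escaping tests} \label{escape}

In this section we associate with each feasible point at most $2n$ feasible segments. We then
show that, if the quadratic model decreases little on these segments, the point is almost
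$\lambda$-stationary (Lemma~\ref{lemkey}).

Fix $x \in \Om$. Let $c_i$ be the breakpoint closest to $x_i$ (the smaller one in case of a
tie), and let $S = S_c(x)$. Since $x_i$ is at distance at least $\gamma/2$ from $c_i^-$ and
$c_i^+$,
\begin{equation} \label{star}
\|y - x\|_\infty < \gamma/2 \; \Rightarrow \; y \in V(c).
\end{equation}
For $v = (i,s)$, let $d_v = \max\{0, s(x_i - c_i)\}$. Thus $d_v > 0$ if and only if $v \in S$.

\bigskip
\noindent
{\bf Algorithm \ref{escape}.1 (Escaping segment)}
Let $v = (i,s)$ be such that $\{v\} \in \I_c$.

\noindent
{\bf Step 1.} Set $T \leftarrow \{v\}$.

\noindent
{\bf Step 2.} For each $u \in S$, in non-increasing order of $d_u$, add $u$ to $T$ if
$T \cup \{u\} \in \I_c$.

\noindent
{\bf Step 3.} Let $D_v = S \setminus T$ be the set of \emph{leaving variables}. Return the set
$Y_v$ of the points $y$ such that $y_i \in H_v$ and, for $j \neq i$, $y_j = c_j$ if $(j,1)$ or
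$(j,-1)$ is in $D_v$, and $y_j = x_j$ otherwise.

\bigskip
By Lemma~\ref{lemface}, $Y_v \subseteq F_c(T) \subseteq \Om$. Note that $D_v = \emptyset$ if
$v \in S$, and that $\bar v \in D_v$ if $\bar v \in S$. Let $Y(x)$ be the union of $\{x\}$ and
all the segments $Y_v$. For $\sigma > 0$, we define
\[
\delta_\sigma(x) = \max \{ -m_\sigma(x,y) \mid y \in Y(x) \} \geq 0.
\]
The maximum over $Y_v$ is attained at $y_i = P_{H_v}(x_i - \partial_i f(x)/\sigma)$. The set
$Y(x)$ is obtained with at most $2n(n+1)$ membership tests. It does not depend on $\sigma$, so
$\delta_\sigma(x)$ is non-increasing in $\sigma$.

\begin{lem} \label{lemleave}
\begin{itemize}
\item[(a)] $\#D_v \leq \kappa$. Hence $\|y - x\|_0 \leq \kappa + 1$ for all $y \in Y(x)$.
\item[(b)] If $y \in \Om \cap V(c)$ and $\|y - x\|_0 = 1$, then $y \in Y(x)$.
\item[(c)] Let the weights $w_u \geq 0$, $u \in S$, be an increasing function of $d_u$. Then,
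  for all $J \in \I_c$,
  \[
  \sum_{v \in J \setminus S} w(D_v) \leq \kappa^2 \, w(S \setminus J).
  \]
\end{itemize}
\end{lem}

\begin{proof}
(a) We may assume that $v \notin S$. Let $T$ be the final set of Step~2.
Definition~\ref{defkappa}, applied to $T \setminus \{v\} \subseteq S$ and $v$, gives
$Z \subseteq D_v$ with $\#Z \leq \kappa$ and $(S \setminus Z) \cup \{v\} \in \I_c$. By
Lemma~\ref{lemface}, an element of $D_v \setminus Z$ would have been accepted at Step~2. So
$D_v = Z$.

(b) Let $y_i \neq x_i$. If $y_i = c_i$, then $y \in Y_v$ for the element $v$ of $S$ with index
$i$. Otherwise, let $v = (i, \sign(y_i - c_i))$. Then
$(S \setminus \{\bar v\}) \cup \{v\} = S_c(y) \in \I_c$, so $D_v \subseteq \{\bar v\}$ and
$y \in Y_v$.

(c) Let $\tau_v$ be the largest weight in $D_v$, with $\tau_v = 0$ if $D_v = \emptyset$. For
$t > 0$, put
\[
S_t = \{ u \in S \mid w_u \geq t \}, \qquad A_t = \{ v \in J \setminus S \mid \tau_v \geq t \}.
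\]
Step~2 examines the elements of $S_t$ first, and it accepts all of them if
$S_t \cup \{v\} \in \I_c$. Hence $S_t \cup \{v\} \notin \I_c$ for all $v \in A_t$.

Starting from $J' = J$, we insert the elements $u$ of $S_t \setminus J$ one at a time. Since
$(J' \cap S_t) \cup \{u\} \subseteq S$ belongs to $\I_c$, Definition~\ref{defkappa} allows us to
insert $u$ and stay in $\I_c$ by discarding at most $\kappa$ elements of $J' \setminus S_t$. The
final set is in $\I_c$ and contains $S_t$, so all the elements of $A_t$ have been discarded.
Thus $\#A_t \leq \kappa \, \#(S_t \setminus J)$. Integration over $t > 0$ gives
$\sum_{v \in J \setminus S} \tau_v \leq \kappa \, w(S \setminus J)$. Finally,
$w(D_v) \leq \kappa \tau_v$ by (a).
\end{proof}

For $r > \kappa$, we define
\begin{equation} \label{defC}
C(r) = \frac{r (\kappa + 1)^2}{r - \kappa} + 2r.
\end{equation}

\begin{lem} \label{lemkey}
Let $\sigma > 0$, $\lambda > \kappa\sigma$ and $0 < \eps \leq \sigma\gamma/2$. If
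$\delta_\sigma(x) \leq \eps^2/(2\sigma)$, then
\[
\chi_\lambda(x) \leq \eps \sqrt{n \, C(\lambda/\sigma)}.
\]
\end{lem}

\begin{proof}
Write $\delta = \eps^2/(2\sigma)$ and take $y \in \Om$ with $\|y - x\|_\infty < R$.
By~(\ref{star}), $J = S_c(y) \in \I_c$. For $v = (i,s)$, let $h_v = s \, \partial_i f(x)$ and
$t_v = \max\{0, s(y_i - c_i)\}$. Considering each coordinate separately, we obtain
\begin{equation} \label{split}
\begin{split}
\|y - x\|_1 &= \sum_{v \in S \cup J} |t_v - d_v|, \\
m_{\kappa\sigma}(x,y) &\geq \sum_{v \in S \cup J}
\Bigl[ h_v (t_v - d_v) + \frac{\kappa\sigma}{2} (t_v - d_v)^2 \Bigr].
\end{split}
\end{equation}
We bound the terms with $v \in S$ and those with $v \in J \setminus S$ in turn.

\emph{Variables of the current face.} Let $v = (i,s) \in S$. For $t \in [-d_v, \gamma/2]$, the
point $x + t s e^i$ is in $Y_v$, so
\begin{equation} \label{inface}
h_v t + \sigma t^2/2 \geq -\delta.
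\end{equation}
The choices $t = \pm\eps/\sigma$ give
\begin{equation} \label{slopes}
h_v \geq -\eps, \qquad \mbox{and} \qquad h_v \leq \eps \; \mbox{ if } \; d_v \geq \eps/\sigma.
\end{equation}
It follows that $h_v t \geq -\eps |t| - \delta$ for all $t \geq -d_v$. Indeed, this is a
consequence of~(\ref{slopes}) unless $t < 0$ and $d_v < \eps/\sigma$. In that case
$\sigma t^2/2 \leq \eps |t|$ and we use~(\ref{inface}). Since $t_v = 0$ on $S \setminus J$, we
get
\begin{equation} \label{sumS}
\begin{split}
\sum_{v \in S} \Bigl[ h_v (t_v - d_v) &+ \frac{\kappa\sigma}{2} (t_v - d_v)^2 \Bigr] \\
&\geq -\eps \sum_{v \in S} |t_v - d_v| - n\delta
+ \frac{\kappa\sigma}{2} \sum_{u \in S \setminus J} d_u^2.
\end{split}
\end{equation}

\emph{Entering variables.} Let $w_u = \eps d_u + \sigma d_u^2/2$ and
$v = (i,s) \in J \setminus S$. We claim that
\begin{equation} \label{enter}
(h_v + \eps) t + \sigma t^2/2 + w(D_v) \geq -\delta \quad \mbox{for all } t \in [0, \gamma].
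\end{equation}
If $d_{\bar v} \geq \eps/\sigma$, then $h_v = -h_{\bar v} \geq -\eps$ by~(\ref{slopes}), and the
left-hand side is non-negative. Otherwise, let $z$ be the point of $Y_v$ with $z_i = c_i + st$.
Then
\[
-\delta \leq m_\sigma(x,z) = h_v t + \frac{\sigma}{2} t^2 + \sigma d_{\bar v} t
+ \sum_{u \in D_v} \Bigl( -h_u d_u + \frac{\sigma}{2} d_u^2 \Bigr).
\]
Here $\sigma d_{\bar v} < \eps$ and, by~(\ref{slopes}), the last sum is at most $w(D_v)$. This
proves the claim.

We use~(\ref{enter}) with $t = \kappa t_v$, which is allowed because
$t_v \leq |y_i - x_i| < R$. Dividing by $\kappa$, adding over $v$, and applying
Lemma~\ref{lemleave}(c), we obtain
\begin{equation} \label{sumA}
\sum_{v \in J \setminus S} \Bigl[ h_v t_v + \frac{\kappa\sigma}{2} t_v^2 \Bigr]
\geq -\eps \sum_{v \in J \setminus S} t_v - n\delta
- \kappa \sum_{u \in S \setminus J} \Bigl( \eps d_u + \frac{\sigma}{2} d_u^2 \Bigr).
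\end{equation}

\emph{Conclusion.} When~(\ref{sumS}) and~(\ref{sumA}) are added, the terms in $d_u^2$ cancel.
By~(\ref{split}),
\[
m_{\kappa\sigma}(x,y) \geq -(\kappa + 1) \eps \|y - x\|_1 - n \eps^2/\sigma.
\]
Therefore,
\begin{align*}
-m_\lambda(x,y)
&\leq (\kappa + 1) \eps \sqrt{n} \, \|y - x\| - \frac{\lambda - \kappa\sigma}{2} \|y - x\|^2
+ \frac{n \eps^2}{\sigma} \\
&\leq n \eps^2 \left[ \frac{(\kappa + 1)^2}{2(\lambda - \kappa\sigma)} + \frac{1}{\sigma} \right].
\end{align*}
It remains to multiply by $2\lambda$ and take the supremum over $y$.
\end{proof}

\section{The Telescopic Method for unions of boxes} \label{algo}

In this section we state the method and compare its steps with those of \cite{bm}.

\bigskip
\noindent
{\bf Algorithm \ref{algo}.1}
Let $\alpha \in (0,1)$, $\sigma_{\min} > 0$, $\omega > 1$ and $x^0 \in \Om$ be given. Set
$k \leftarrow 0$.

\medskip
\noindent
{\bf Step 1 (Segments).} Compute $\nabla f(x^k)$ and $Y(x^k)$. Set
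$\sigma \leftarrow \sigma_{\min}$.

\medskip
\noindent
{\bf Step 2 (Swap search).} If $\delta_\sigma(x^k) = 0$, let $z = x^k$. Otherwise, let $z$
minimize $m_\sigma(x^k, \cdot)$ on $Y(x^k)$.

\medskip
\noindent
{\bf Step 3 (Acceptance).} If
\begin{equation} \label{accept}
f(z) \leq f(x^k) - \alpha \, \delta_\sigma(x^k),
\end{equation}
set $z^k = z$ and $\sigma_k = \sigma$. Otherwise, set $\sigma \leftarrow \omega\sigma$ and
return to Step~2.

\medskip
\noindent
{\bf Step 4 (Improvement).} Choose any $x^{k+1} \in \Om$ with $f(x^{k+1}) \leq f(z^k)$. Set
$k \leftarrow k + 1$ and return to Step~1.

\begin{rem} \label{remalgo}
\begin{enumerate}
\item At Step~4 one may take $x^{k+1} = z^k$, or run any monotone solver on a face that contains
  $z^k$. For PCC, one may even perform a complete iteration of the method of \cite{bm}. The
  hypotheses of convergence with replacements and of small steps become unnecessary because
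  Step~2 also tests the variables of the current face.
\item For PCC, $D_v$ is empty, or equals $\{\bar v\}$, or consists of the smallest non-null
  variable of the group among those with $c_j = 0$. Steps~1 and~2 then take $O(n)$ operations
  besides the gradient, and each trial value of $\sigma$ costs one value of $f$. In \cite{bm},
  up to $\sum_\nu p_\nu (\#G_\nu - p_\nu)$ line searches are performed per iteration.
\item Steps~1--3 never move a semicontinuous variable across the gap in its domain, since the
  conditions of Section~\ref{probl} do not require it. Such jumps may be tried at Step~4.
\end{enumerate}
\end{rem}

\section{Convergence} \label{conv}

In this section we prove the main theorem on limit points (Theorem~\ref{teoconv}) and bound the
number of iterations (Theorem~\ref{teocomp}). We will use the elementary implication
\begin{equation} \label{step}
m_\sigma(x,y) \leq 0 \; \Rightarrow \; \|y - x\| \leq 2 \|\nabla f(x)\|/\sigma.
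\end{equation}

\begin{lem} \label{lemdec}
The loop of Steps~2 and~3 is finite. Moreover, if $x^* \in \Om$ is not B-stationary, there are a
neighborhood $U$ of $x^*$ and $\eta > 0$ such that $f(z^k) \leq f(x^k) - \eta$ whenever
$x^k \in U$.
\end{lem}

\begin{proof}
Suppose first that $x^k$ is B-stationary. By~(\ref{step}), for large $\sigma$, every $y \in \Om$
with $m_\sigma(x^k,y) \leq 0$ lies in a box of $\Om$ that contains $x^k$. Then
$y - x^k \in T_\Om(x^k)$ and $m_\sigma(x^k,y) \geq 0$. So $\delta_\sigma(x^k) = 0$
and~(\ref{accept}) holds.

Now let $x^*$ not be B-stationary. Take a unit vector $d \in T_\Om(x^*)$ with
$a = -\nabla f(x^*)^T d > 0$. The point $y = x^* + (a/\lambda) d$ shows that
$\chi_\lambda(x^*) \geq a$ for all large $\lambda$. Put
\[
\eps = \frac{a}{2\sqrt{n \, C(2\kappa)}}, \qquad \zeta = \eps \sqrt{1 - \alpha},
\]
and choose $r > 0$ such that $\|\nabla f(x) - \nabla f(x^*)\| \leq \zeta/2$ for
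$\|x - x^*\| \leq 2r$. Fix a number $\hat\sigma = \sigma_{\min} \omega^j$, with $j \geq 0$ an
integer, so large that
\[
\chi_{2\kappa\hat\sigma}(x^*) \geq a, \qquad \eps \leq \hat\sigma\gamma/2, \qquad
2 (\|\nabla f(x^*)\| + \zeta)/\hat\sigma \leq r.
\]
By lower semicontinuity, $\chi_{2\kappa\hat\sigma} > a/2$ on $\Om \cap U$ for some ball $U$
around $x^*$ of radius at most $r$.

Let $x = x^k \in U$. Lemma~\ref{lemkey} implies that
$\delta_{\hat\sigma}(x) > \eps^2/(2\hat\sigma)$. If the loop reaches $\hat\sigma$, the trial
point satisfies $\|z - x\| \leq r$ by~(\ref{step}). Hence, by the mean value theorem,
\begin{align*}
f(z) - f(x) &\leq m_{\hat\sigma}(x,z) + \zeta \|z - x\| - \frac{\hat\sigma}{2} \|z - x\|^2 \\
&\leq -\delta_{\hat\sigma}(x) + \frac{\zeta^2}{2\hat\sigma}
\leq -\alpha \, \delta_{\hat\sigma}(x).
\end{align*}
Thus the loop ends with $\sigma_k \leq \hat\sigma$. Since
$\delta_{\sigma_k}(x) \geq \delta_{\hat\sigma}(x)$, we may take
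$\eta = \alpha \eps^2/(2\hat\sigma)$. The case $x^* = x^k$ shows that the loop is also finite at
iterates that are not B-stationary.
\end{proof}

The quantitative statements use one more assumption.

\begin{assump} \label{alip}
There is $L > 0$ such that $f(y) \leq f(x) + m_L(x,y)$ for all $x, y \in \Om$ with
$\|y - x\|_0 \leq \kappa + 1$.
\end{assump}

This holds if $\nabla f$ is $L$-Lipschitz on a convex set that contains $\Om$, as assumed in
\cite{bm}, but it may hold with a much smaller constant. For $f(x) = (\sum_i x_i)^2/2$ and
$\kappa = 1$ we can take $L = 2$, while the Lipschitz constant of $\nabla f$ is $n$. We denote
by $\bar\sigma$ the first of the numbers $\sigma_{\min} \omega^j$, $j = 0, 1, \ldots$, that is
not smaller than $L$. Thus $\bar\sigma \leq \max\{\sigma_{\min}, \omega L\}$, and
$\bar\sigma = L$ if $\sigma_{\min} = L$. By Lemma~\ref{lemleave}(a), a trial point with
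$\sigma \geq L$ satisfies $f(z) \leq f(x^k) - \delta_\sigma(x^k)$. Therefore, under
Assumption~\ref{alip},
\begin{equation} \label{sigmabar}
\sigma_k \leq \bar\sigma \quad \mbox{for all } k.
\end{equation}

\begin{teo} \label{teoconv}
Let Assumptions~\ref{abox} and~\ref{adiff} hold, and let $x^*$ be any limit point of a sequence
$\{x^k\}$ generated by Algorithm~\ref{algo}.1. Then:
\begin{itemize}
\item[(a)] $x^*$ is B-stationary;
\item[(b)] if $\nabla f$ is Lipschitz near $x^*$, then $x^*$ is $\lambda$-stationary for some
  $\lambda > 0$;
\item[(c)] if Assumption~\ref{alip} holds, then $x^*$ is $\kappa\bar\sigma$-stationary.
\end{itemize}
Limit points exist whenever $\{x \in \Om \mid f(x) \leq f(x^0)\}$ is bounded.
\end{teo}

\begin{proof}
The iterates are feasible and $f(x^{k+1}) \leq f(z^k) \leq f(x^k)$, which gives the last
assertion. Let $\lim_{k \in K} x^k = x^*$. Then $x^* \in \Om$ and, by monotonicity, the whole
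sequence $\{f(x^k)\}$ tends to $f(x^*)$. Hence $f(x^k) - f(z^k) \to 0$, and (a) follows from
Lemma~\ref{lemdec}. By~(\ref{accept}), we also have $\delta_{\sigma_k}(x^k) \to 0$.

Suppose that $\sigma_k \leq \hat\sigma$ for some $\hat\sigma$ and all large $k \in K$. Then
$\lim_{k \in K} \delta_{\hat\sigma}(x^k) = 0$. By Lemma~\ref{lemkey},
$\lim_{k \in K} \chi_\lambda(x^k) = 0$ for each $\lambda > \kappa\hat\sigma$, and lower
semicontinuity gives $\chi_\lambda(x^*) = 0$. Letting $\lambda \downarrow \kappa\hat\sigma$ in
the inequality $m_\lambda(x^*,y) \geq 0$, we conclude that $x^*$ is
$\kappa\hat\sigma$-stationary.

In view of~(\ref{sigmabar}), this proves (c). For (b), let $\nabla f$ be $L'$-Lipschitz on a
ball around $x^*$, and take $\hat\sigma = \sigma_{\min} \omega^j \geq L'$. If $j$ is large
enough, then, by~(\ref{step}), $x^k$ and the trial point for $\hat\sigma$ lie in that ball for
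all large $k \in K$. This trial point satisfies~(\ref{accept}), so $\sigma_k \leq \hat\sigma$.
\end{proof}

For PCC, part (a) gives the conclusion of \cite[Theorem~6.4]{bm} under weaker hypotheses, and
part (c) gives a stronger conclusion under the hypotheses of that theorem.

\begin{teo} \label{teocomp}
Let Assumptions~\ref{abox}--\ref{alip} hold and let $\Delta = f(x^0) - \inf_\Om f$ be finite.
\begin{itemize}
\item[(a)] At each iteration, Steps~1--3 use one gradient, at most $2n(n+1)$ membership tests,
  and at most $2 + \log_\omega(\bar\sigma/\sigma_{\min})$ values of $f$.
\item[(b)] If $0 < \eps < \gamma/2$, the number of iterations with $\|g(x^k)\|_\infty > \eps$ is
  at most $2 \max\{1, \bar\sigma\} \Delta/(\alpha \eps^2)$.
\item[(c)] Let $\lambda > \kappa\bar\sigma$, $C = C(\lambda/\bar\sigma)$ and
  $0 < \eps \leq \bar\sigma\gamma/2$. The test
  \begin{equation} \label{stop}
  \delta_{\sigma_k}(x^k) \leq \frac{\eps^2}{2 n C \bar\sigma}
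  \end{equation}
  fails in at most $2 n C \bar\sigma \Delta/(\alpha \eps^2)$ iterations. Whenever it holds,
  $\chi_\lambda(x^k) \leq \eps$.
\end{itemize}
\end{teo}

\begin{proof}
Part (a) follows from~(\ref{sigmabar}). By~(\ref{accept}) and Step~4,
\begin{equation} \label{telescope}
\sum_{k \geq 0} \delta_{\sigma_k}(x^k) \leq \Delta/\alpha.
\end{equation}
For (b), let $\sigma = \max\{1, \bar\sigma\}$ and suppose that $|g_i(x^k)| > \eps$. With
$s = \sign(g_i(x^k))$, we have $s \, \partial_i f(x^k) < -\eps$, and
$y = x^k + (\eps/\sigma) s e^i$ is feasible. By~(\ref{star}) and Lemma~\ref{lemleave}(b),
$y \in Y(x^k)$. Hence
$\delta_{\sigma_k}(x^k) \geq -m_\sigma(x^k,y) \geq \eps^2/(2\sigma)$, and
(\ref{telescope}) gives the bound.

The bound in (c) also follows from~(\ref{telescope}). If~(\ref{stop}) holds, then it holds with
$\bar\sigma$ in place of $\sigma_k$, and we apply Lemma~\ref{lemkey} with $\sigma = \bar\sigma$
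and tolerance $\eps/\sqrt{nC} \leq \eps$.
\end{proof}

\paragraph{Stopping criterion.}
Evaluating $\chi_\lambda$ is NP-hard in general, as the matching example of
Section~\ref{intro} shows (take $x = 0$ and $f(x) = -\sum_i x_i$). Nevertheless, if upper bounds
for $L$ and $\kappa$ are known, (\ref{stop}) is a computable certificate that
$\chi_\lambda(x^k) \leq \eps$.

\section{Optimality of the constant} \label{lower}

In this section we show that the factor $\kappa$ in Theorem~\ref{teocomp}(c) cannot be reduced
by any algorithm with polynomial complexity. We consider algorithms that know $f$ and the
breakpoints, may use randomness and unlimited computation, and obtain information on $\Om$ only
from membership tests.

\begin{teo} \label{teolow}
Let $q \geq 2$ be an integer and let $0 < L \leq \lambda < qL$. There is $\beta > 0$ such that,
for every sufficiently large odd $n$, there exist breakpoints $B_1, \ldots, B_n$ with
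$\gamma \geq (n-1)/2$, a quadratic function $f$ whose gradient is $L$-Lipschitz on $\R^n$, and a
random set $\Om$ with the following properties.
\begin{itemize}
\item[(a)] Every realization of $\Om$ satisfies Assumption~\ref{abox} with $\kappa \leq q$,
  contains the origin, and has a $\lambda$-stationary point. Moreover,
  $f(0) - \inf_\Om f \leq n/\beta$.
\item[(b)] Any algorithm that performs at most $e^{\beta n}$ membership tests returns a point
  $x \in \Om$ with $\chi_\lambda(x) \leq \beta/n$ with probability at most $e^{-\beta n}$.
\end{itemize}
\end{teo}

In contrast, for any fixed $\lambda' > qL$, Algorithm~\ref{algo}.1 with $\sigma_{\min} = L$ and
$x^{k+1} = z^k$ finds a point with $\chi_{\lambda'}(x) \leq \beta/n$ on the same instances after
$O(n^6)$ membership tests.

The construction uses two groups of variables, $P$ and $Q$. As far as an algorithm can tell,
about $q$ variables of $P$ must leave for each variable of $Q$ that enters. On hidden subsets of
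$P$ and $Q$, this rate is reversed. One more variable couples the groups in such a way that the
only visible candidates for stationarity have support $P$ among the grouped variables, and the
hidden exchange rules out these candidates.

We will use Hoeffding's inequality \cite{hoeffding}: if $X$ is a sum of at most $N$ independent
random variables, each with values in an interval of length $q$, then, for $t > 0$, each of the
events $X \geq \mathbb{E}X + t$ and $X \leq \mathbb{E}X - t$ has probability at most
$\exp(-2t^2/(q^2 N))$.

\begin{proof}
Multiplying $f$, $L$ and $\lambda$ by a positive constant multiplies $\chi_\lambda$ by the same
constant. So we may assume that $1 < L \leq \lambda < q$. Fix $\mu \in (\lambda, q)$, and then
$\bar\xi > 1$ so large that
\[
\theta = \mu^2 (\bar\xi - 1)^2 - \lambda^2 (\bar\xi + 2)^2 > 0.
\]
Fix also $p \in (0,1)$ so small that $\ell_P = 1 + (q-1)p$ and $\ell_Q = q - (q-1)p$ satisfy
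$\ell_Q \geq \mu \ell_P$. Write $n = 2N + 1$, $P = \{1, \ldots, N\}$,
$Q = \{N+1, \ldots, 2N\}$, and
\[
r = \lfloor pN/(2q) \rfloor, \qquad t = \lfloor (q - \mu) r/2 \rfloor.
\]
Both $r$ and $t$ grow linearly with $N$, and $qr - 2t \geq \mu r$. In what follows, $N$ is large
in terms of the constants just fixed.

\emph{The feasible set.} Form $P^* \subseteq P$ and $Q^* \subseteq Q$ by including each index
independently with probability $p$. Let $\ell_i = q$ for $i \in P^* \cup (Q \setminus Q^*)$ and
$\ell_i = 1$ for the other indices of $P \cup Q$. The mean of $\ell_i$ is $\ell_P$ on $P$ and
$\ell_Q$ on $Q$. For $T \subseteq P \cup Q$, with $A = T \cap Q$ and $D = P \setminus T$, define
\begin{align*}
\Phi(T) &= \min\{ \ell_Q \#A, \; \ell(A) + t \} - \max\{ \ell_P \#D, \; \ell(D) - t \}, \\
\Phi_0(T) &= \ell_Q \#A - \ell_P \#D.
\end{align*}
Let $T(x) = \{ i < n \mid x_i \neq 0 \}$ and
\[
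\Om = \{ x \geq 0 \mid x_n \leq N \bar\xi, \; \Phi(T(x)) \leq 0 \}.
\]
Define $\Om_0$ in the same way with $\Phi_0$. The set $\Om_0$ is not random, and
$\Om_0 \subseteq \Om$ because $\Phi \leq \Phi_0$.

All the numbers $\ell_i$, $\ell_P$, $\ell_Q$ lie in $[1,q]$. Hence adding one index to $T$
increases $\Phi(T)$ by an amount in $[1,q]$. Since $\Phi(P) = 0$, the origin is feasible. By the
monotonicity of $\Phi$, Assumption~\ref{abox} holds with $B_i = \{0\}$ for $i < n$ and
$B_n = \{0, N\bar\xi\}$. The variable $x_n$ does not interact with the others in the
constraints, so it may be ignored in Definition~\ref{defkappa}. There, we take
$Z = J \setminus S$ if this set has at most $q$ elements, and any $q$ of its elements otherwise.
In the latter case, removing $Z$ lowers $\Phi$ by at least $q$, and inserting $v$ raises it by
at most $q$. Thus $\kappa \leq q$, $\gamma = N\bar\xi$ and $R \geq N\bar\xi/q$.

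\emph{The objective function.} With $\xi = x_n/N$, which ranges over $[0, \bar\xi]$ on $\Om$,
let
\[
f(x) = \frac{1}{2} \sum_{i \in P} (x_i - 1 - \xi)^2
+ \sum_{j \in Q} \Bigl( \frac{1}{2} x_j^2 - \sqrt{\mu} \, \xi x_j \Bigr) - \frac{\xi}{2}.
\]
The Hessian is the sum of $\mathrm{diag}(1, \ldots, 1, 1/N)$ and a matrix of norm
$\sqrt{(1 + \mu)/N}$, so its norm is at most $L$. We have $f(0) = N/2$ and
$f \geq -(\mu N \bar\xi^2 + \bar\xi)/2$ on $\Om$. Moreover, $f$ is coercive on $\Om$. It
therefore has a global minimizer, which is $\lambda$-stationary because $\lambda \geq L$. This
proves (a) for small $\beta$.

\emph{No point of $\Om_0$ is approximately stationary.} Assume that
\begin{equation} \label{good}
\#P^* \geq qr \quad \mbox{and} \quad \#Q^* \geq qr.
\end{equation}
Let $\eps = 1/(5N)$. We claim that $\chi_\lambda(x) > \eps$ for all $x \in \Om_0$, where
$\chi_\lambda$ refers to $\Om$. Suppose that this fails at $x$. Then
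\begin{equation} \label{contra}
m_\lambda(x,y) \geq -\eps^2/(2\lambda) \quad
\mbox{for all } y \in \Om \mbox{ with } \|y - x\|_\infty < R.
\end{equation}
For all the points $y$ used below, $\|y - x\|_\infty$ is bounded independently of $N$, so it is
smaller than $R$. Taking $y = x + (\eps/\lambda) d$, we find that
\begin{equation} \label{direction}
\nabla f(x)^T d \geq -\eps \quad
\mbox{if } \|d\| = 1 \mbox{ and } x + \tau d \in \Om \mbox{ for all } \tau \in [0,\eps].
\end{equation}

Let $T = T(x)$, $A = T \cap Q$ and $D = P \setminus T$. Since $\Phi_0(T) \leq 0$, we have
$\mu \#A \leq \#D$. Let $\hat x$ be obtained from $x$ by setting the entries in $T \cap P$ to
$1 + \xi$ and those in $A$ to $\sqrt{\mu} \, \xi$, and let $\rho = x - \hat x$. Then
$\partial_i f(x) = \rho_i$ for $i \in T$, $\rho$ vanishes outside $T$, and the segment from $x$
to $\hat x$ is feasible. If $\|\rho\| > \eps$, the direction $d = -\rho/\|\rho\|$ would
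violate~(\ref{direction}). Hence $\|\rho\| \leq \eps$. Differentiation with respect to $x_n$ now
gives
\begin{equation} \label{dxi}
N \partial_n f(x) = (1 + \xi) \#D - \mu \xi \#A - \frac{1}{2} + E, \qquad
|E| \leq \eps \sqrt{2\mu N} \leq \frac{1}{4}.
\end{equation}
We distinguish two cases.

\begin{itemize}
\item $D \neq \emptyset$. Since $\mu \#A \leq \#D$, (\ref{dxi}) gives
  $\partial_n f(x) \geq 1/(4N) > \eps$. By~(\ref{direction}) with $d = -e^n$, we must have
  $x_n < \eps$. So the subvector $x_Q$ satisfies
  $\|x_Q\| \leq \|\rho\| + \xi \sqrt{\mu N} \leq 2\eps$. Pick $i \in D$, and obtain $y$ from $x$
  by setting $y_Q = 0$ and $y_i = 1/\lambda$. Then $T(y) \subseteq P$, so $y \in \Om$. Since
  $\partial_i f(x) = -(1 + \xi) \leq -1$,
  \[
  m_\lambda(x,y) \leq \|\rho\| \, \|x_Q\| + \frac{\lambda}{2} \|x_Q\|^2 - \frac{1}{2\lambda}
  \leq 2(1 + \lambda) \eps^2 - \frac{1}{2\lambda}.
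  \]
  This contradicts~(\ref{contra}).
\item $D = \emptyset$. Then $A = \emptyset$, and~(\ref{dxi}) gives
  $\partial_n f(x) \leq -1/(4N) < -\eps$. By~(\ref{direction}) with $d = e^n$, we must have
  $x_n > N\bar\xi - \eps$, so $\xi \geq \bar\xi - 1$. By~(\ref{good}), we can choose
  $D' \subseteq P^*$ with $\#D' = r$ and $A' \subseteq Q^*$ with $\#A' = qr - 2t \geq \mu r$.
  Obtain $y$ from $x$ by setting the entries in $D'$ to zero and those in $A'$ to
  $\sqrt{\mu} \, \xi/\lambda$. This point is feasible, because
  \[
  \Phi(T(y)) \leq (\ell(A') + t) - (\ell(D') - t) = (qr - t) - (qr - t) = 0.
  \]
  Each index of $A'$ contributes $-\mu \xi^2/(2\lambda)$ to $m_\lambda(x,y)$. Each $i \in D'$
  contributes
  \[
  -\rho_i x_i + \frac{\lambda}{2} x_i^2 \leq \frac{\lambda}{2} (x_i + \eps)^2
  \leq \frac{\lambda}{2} (\bar\xi + 2)^2.
  \]
  Hence $m_\lambda(x,y) \leq -r\theta/(2\lambda)$, which again contradicts~(\ref{contra}).
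\end{itemize}
This proves the claim.

\emph{Membership tests do not distinguish $\Om$ from $\Om_0$.} For a fixed set $T$, we have
$\Phi(T) = \Phi_0(T)$ unless $\ell(A) < \ell_Q \#A - t$ or $\ell(D) > \ell_P \#D + t$. By
Hoeffding's inequality, a fixed point therefore belongs to $\Om \setminus \Om_0$ with
probability at most $2\exp(-2t^2/(q^2 N))$. Since $qr \leq pN/2$, condition~(\ref{good}) fails
with probability at most $2\exp(-p^2 N/2)$.

Fix the random choices of the algorithm, and run it for at most $e^{\beta n}$ tests with the
answers given by $\Om_0$. The tested points and the output, if there is one, do not depend on
$P^*$ and $Q^*$. If none of them lies in $\Om \setminus \Om_0$, the run on $\Om$ is identical,
and its output is either infeasible or in $\Om_0$. If~(\ref{good}) also holds, the claim shows
that the algorithm does not return a feasible point with $\chi_\lambda(x) \leq \eps$. So its
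probability of success is at most
\[
2 (e^{\beta n} + 1) \exp\bigl(-2t^2/(q^2 N)\bigr) + 2\exp(-p^2 N/2).
\]
As $t$ grows linearly with $N$, this is at most $e^{-\beta n}$ if $\beta$ is a small enough
constant and $N$ is large. We may also assume that $\beta/n \leq \eps$. Averaging over the
random choices of the algorithm proves (b).
\end{proof}

\section{Conclusions} \label{concl}

The B-stationarity guarantee of \cite{bm} extends from partitioned cardinality constraints to
all finite unions of boxes, provided that several variables may leave the face when one enters.
The resulting method needs no projection onto the feasible set, no Lipschitz condition, and no
convergence property of the solver used on the faces. With a Lipschitz gradient, it reaches
$\lambda$-stationarity with polynomial work for all $\lambda > \kappa L$, and no method based on
membership tests can guarantee this for a smaller multiple of $L$.

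The study is theoretical, and the practical performance of Algorithm~\ref{algo}.1 remains to be
tested. Theorem~\ref{teolow} concerns sets known only through membership tests. For sets with an
explicit description, such as overlapping cardinality constraints, we do not know whether a
constant smaller than $\kappa L$ can be attained in polynomial time in general.

\begin{thebibliography}{99}

\bibitem{be} A. Beck and Y. C. Eldar, Sparsity constrained nonlinear optimization: optimality
  conditions and algorithms, {\it SIAM Journal on Optimization} 23, pp.~1480--1509, 2013.

\bibitem{bch} M. Benko, M. \v{C}ervinka, and T. Hoheisel, Sufficient conditions for metric
  subregularity of constraint systems with applications to disjunctive and ortho-disjunctive
  programs, arXiv:1906.08337, 2019.

\bibitem{bm} E. G. Birgin and J. M. Mart\'{\i}nez, A Telescopic Method with guaranteed
  B-stationarity for partitioned cardinality and complementarity constraints, arXiv:2611.00897,
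  2026.

\bibitem{bmal} E. G. Birgin and J. M. Mart\'{\i}nez, Augmented Lagrangian methods with telescopic
  subproblems for MPCCs and cardinality constraints with general constraints:
  constraint-preserving swaps and B-stationarity, arXiv:2611.08404, 2026.

\bibitem{fhk} M. Feldman, C. Harshaw, and A. Karbasi, Greed is good: near-optimal submodular
  maximization via greedy optimization, {\it Proceedings of the Conference on Learning Theory},
  PMLR 65, pp.~758--784, 2017.

\bibitem{fujii} K. Fujii, Approximation guarantees of local search algorithms via localizability
  of set functions, {\it Proceedings of the 37th International Conference on Machine Learning},
  2020; arXiv:2006.01400.

\bibitem{hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables,
  {\it Journal of the American Statistical Association} 58, pp.~13--30, 1963.

\bibitem{hlzz} Z. Hu, X. Liu, S. Zeng, and J. Zhang, Randomized branch methods with inexact
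  subproblems for Bouligand stationarity in linear and quadratic programs with complementarity
  constraints, arXiv:2609.29888, 2026.

\bibitem{kkl} C. Kanzow, J. Kr\"uger, and L. Lehmann, Projected subgradient methods for a class
  of nonsmooth and nonconvex optimization problems, arXiv:2609.02517, 2026.

\bibitem{karp} R. M. Karp, Reducibility among combinatorial problems, in {\it Complexity of
  Computer Computations}, Plenum Press, New York, pp.~85--103, 1972.

\bibitem{kllm} C. Kirches, J. Larson, S. Leyffer, and P. Manns, Sequential linearization method
  for bound-constrained mathematical programs with complementarity constraints, {\it SIAM Journal
  on Optimization} 32, pp.~75--99, 2022.

\bibitem{kh} B. Korte and D. Hausmann, An analysis of the greedy heuristic for independence
  systems, {\it Annals of Discrete Mathematics} 2, pp.~65--74, 1978.

\bibitem{llrs} M. Lapucci, T. Levato, F. Rinaldi, and M. Sciandrone, A unifying framework for
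  sparsity-constrained optimization, {\it Journal of Optimization Theory and Applications} 199,
  pp.~663--692, 2023.

\bibitem{ls} M. Lapucci and D. Scuppa, Fully convergent projection-based methods with momentum
  under nonconvex geometric constraints, arXiv:2607.22510, 2026.

\bibitem{mestre} J. Mestre, Greedy in approximation algorithms, in {\it Algorithms -- ESA 2006},
  Lecture Notes in Computer Science 4168, pp.~528--539, 2006.

\bibitem{nl} A. Nurkanovi\'c and S. Leyffer, A globally convergent method for computing
  B-stationary points of mathematical programs with equilibrium constraints, {\it Computational
  Optimization and Applications}, 2026; arXiv:2501.13835.

\bibitem{oga} G. Olikier, K. A. Gallivan, and P.-A. Absil, First-order optimization on stratified
  sets, arXiv:2303.16040, 2023.

\bibitem{ow} G. Olikier and I. Waldspurger, Projected gradient descent accumulates at Bouligand
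  stationary points, {\it SIAM Journal on Optimization} 35, 2025; arXiv:2403.02530.

\end{thebibliography}
\end{document}
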